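\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Hc}{\mathcal H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\title{Short proofs of comparison and existence results\\ for BSDEs on the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give elementary proofs of the comparison and existence results for Djete's backward stochastic differential equations (BSDEs) on the Wasserstein space. Comparison and uniqueness are proved for Lipschitz generators and solutions whose $Z$--component is continuous in the measure. Existence is proved for generators linear in $z$, when the data are bounded and have bounded measure derivatives that are continuous in the measure. It is also proved for the generator $z^2/2$, when the terminal map is concave with bounded continuous first derivatives. In the latter case the explicit formula of the original paper is false as stated, and we prove the corrected one. No particle system, tangent process or large deviation principle is used.
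\end{abstract}

\noindent{\bf MSC2010.} 60H30, 60H10, 93E20.

\section{Introduction}

Since Pardoux and Peng \cite{PP}, BSDEs have served as a common language for stochastic control and semilinear PDEs; see El Karoui, Peng and Quenez \cite{EPQ}. In mean--field control the state is a probability measure. For this setting, Djete \cite{D} introduced a backward equation that is required to hold along the marginal laws of every Brownian motion with bounded drift. His main result, which is spread over several propositions and underlies his applications to control and PDEs, has three parts. We give a short proof of each.

\begin{itemize}
\item \textbf{Comparison and uniqueness} for Lipschitz generators, when $Z$ is continuous in the measure (Theorem \ref{th:comp}). We test the equations with a drift proportional to a smoothed sign of $Z^1-Z^2$. One differential inequality then gives comparison and the uniqueness of both $Y$ and $Z$.

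\item \textbf{Existence for generators linear in $z$}, with bounded data that have bounded continuous derivatives in the measure (Theorem \ref{th:lin}). The proof in \cite{D} differentiates an $n$--particle system, identifies the limits of its tangent processes, and uses gradient bounds for transition densities. We write the difference of two flows exactly, through a linear Volterra equation, and sum over a partition. No regularity in the space variable is needed.

\item \textbf{Existence for the generator $z^2/2$}, with a regular concave terminal map (Theorem \ref{th:quad}). The proof in \cite{D} uses quadratic BSDEs for $n$ particles and large deviations. We write the terminal map as the minimum of its tangents, solve the equation for each tangent by the Cole--Hopf formula, and take the minimum.
\end{itemize}

We then recover the links with control and PDEs. All references to \cite{D} are to its version of June 2025. We depart from its printed statements in three places, and give a counterexample in each.
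\begin{enumerate}
\item In the quadratic case, existence holds under the stated assumptions, but the explicit formula must be corrected (Remark \ref{rk:quad}).
\item In the linear case, we keep two assumptions of the appendix results on which the proofs of \cite{D} rest: the drift is bounded, and the measure derivatives are continuous in the measure. Without the second, the formula given there for $Z$ fails (Remark \ref{rk:lin}).
\item To pass from an optimal control to a BSDE, we assume that the running reward is continuous in the measure (Remark \ref{rk:control}).
\end{enumerate}

\medskip
The closest later works are two papers of Djete and Martini, which allow a common noise; we do not. In \cite{DM1} the linear case is again treated with particles and tangent processes. In \cite{DM2} comparison is proved for $Z$ Lipschitz in the measure, and existence is obtained assuming that a characteristic equation for $Z$ is solvable. When its two flows coincide, our Volterra equation \eqref{eq:volterra} is the linear case of that equation.

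Our tools are classical. Comparison by a change of drift goes back to \cite{EPQ} and is also the idea in \cite{D}. Dual linearized equations for McKean--Vlasov flows are used by Kolokoltsov \cite{K}, Kolokoltsov and Troeva \cite{KT} and Tse \cite{Tse}; see also the integrated sensitivity formula of Cormier \cite{C}. Taking an envelope of solutions with affine data is the idea of Hopf \cite{H}, and our way of differentiating it is the envelope argument, as in Milgrom and Segal \cite{MS}. Gibbs fixed points appear in Hu, Ren, \v Si\v ska and Szpruch \cite{HRSS}. Tzen and Raginsky \cite{TR} use one to solve a mean--field control problem with quadratic cost started from a Dirac mass. Our contribution is the reduction of the results of \cite{D} to these tools.

\medskip
Section \ref{sec:main} contains the definition and the statements, and Section \ref{sec:proofs} the proofs. The standard facts on diffusions that we use are proved in the appendix.

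\medskip
\noindent{\bf\large Notations.} $(i)$ The set $\Pc$ of probability measures on $\R$ carries the weak topology and its Borel $\sigma$--field. We write $\la\varphi,m\ra=\int\varphi\dd m$ and $\|m\|=\sup_{|\varphi|\le1}\la\varphi,m\ra$. The prefix TV refers to this norm. A weakly continuous map is TV--continuous. The relative entropy is $D(\cdot|\cdot)$. The constant $C$ may depend on $T$, on the data, and on bounds for the drifts involved.

\noindent$(ii)$ $W$ is a Brownian motion and $\gamma_t$ is the law of $W_t$. For bounded Borel $\varphi$, we set
\[
P_t\varphi(x)=\E[\varphi(x+W_t)],\qquad G_t\varphi(x)=\partial_xP_t\varphi(x)=\E[\varphi(x+W_t)W_t/t],
\]
so that $|G_t\varphi|_\infty\le t^{-1/2}|\varphi|_\infty$ for $t>0$.

\noindent$(iii)$ A bounded Borel map $\delta_mF:\Pc\times\R\to\R$ is a linear derivative of $F:\Pc\to\R$ if, for all $m,m'$,
\[
F(m')-F(m)=\la\delta F[m,m'],m'-m\ra,\qquad\text{where}\quad\delta F[m,m']:=\int_0^1\delta_mF\big((1-\theta)m+\theta m'\big)\dd\theta .
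\]

\section{BSDEs on the Wasserstein space: results and applications}\label{sec:main}

Fix $T>0$. A \emph{flow} $\mu\in\Lc^{t_0}$ with drift $B$ is the family $(\mu_t)_{t\in[t_0,T]}$ of marginal laws of a solution of $\mathrm dX_t=B_t(X_t)\dd t+\mathrm dW_t$, where $B$ is bounded and Borel and $\mu_{t_0}\in\Pc$ is arbitrary. Flows can be restricted and concatenated. Let $f(t,x,m,y,z)$ and $\psi(m)$ be Borel maps.

\begin{definition}[\cite{D}]
A pair of Borel maps $Y(t,m)$, $Z(t,x,m)$ \emph{solves $(f,\psi)$ from $t_0$} if, for all $\mu\in\Lc^{t_0}$ with drift $B$ and all $t\in[t_0,T]$,
\begin{equation}\label{eq:def}
Y(t,\mu_t)=\psi(\mu_T)+\int_t^T\big\la f\big(r,\cdot,\mu_r,Y(r,\mu_r),Z(r,\cdot,\mu_r)\big)-Z(r,\cdot,\mu_r)B_r,\ \mu_r\big\ra\dd r,
\end{equation}
where $f$ and $Z$, evaluated as above, are required to be $\mu_r(\mathrm dx)\dd r$--integrable.
\end{definition}

In particular, $t\mapsto Y(t,\mu_t)$ is absolutely continuous.

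\subsection{Comparison and uniqueness}

Let $t_1\le t_2$, and let $(Y^i,Z^i)$ solve $(f^i,\psi^i)$ from $t_i$. For $\mu\in\Lc^{t_1}$ and $s\in[t_2,T]$, set
\[
c^\mu(s):=\big\la(f^1-f^2)\big(s,\cdot,\mu_s,Y^2(s,\mu_s),Z^2(s,\cdot,\mu_s)\big),\ \mu_s\big\ra .
\]

\begin{theorem}\label{th:comp}
Assume that $f^1$ is uniformly Lipschitz in $(y,z)$, and that $Z^1,Z^2$ are weakly continuous in $m$ for each $(t,x)$.
\begin{enumerate}
\item[(i)] If $c^\mu\le0$ a.e.\ and $\psi^1(\mu_T)\le\psi^2(\mu_T)$ for all $\mu\in\Lc^{t_1}$, then $Y^1(t,\mu_t)\le Y^2(t,\mu_t)$ for all $\mu\in\Lc^{t_1}$ and $t\in[t_2,T]$.
\item[(ii)] If both conditions in (i) hold with equality, so does its conclusion. Moreover, for each $\mu\in\Lc^{t_1}$, we have $Z^1(t,x,\mu_t)=Z^2(t,x,\mu_t)$ for a.e.\ $(t,x)\in[t_2,T]\times\R$.
\end{enumerate}
\end{theorem}

This contains \cite[Proposition 2.13 and Corollary 2.14]{D}, where the conclusion on $Z$ is $Z^1B=Z^2B$.

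\subsection{Existence results}

\paragraph*{The case of a generator linear in $z$}
Let $f(t,x,m,y,z)=h(t,m,y)+\ell(t,x,m)z$. We make the following assumption.
\begin{enumerate}
\item[{\bf(A)}] The maps $\ell,h,\psi$ are bounded and Borel. They have linear derivatives in $m$ that are bounded, jointly Borel, and TV--continuous in $m$ when the other variables are fixed. The map $h$ is uniformly Lipschitz in $y$, and $\delta_mh$ is continuous in $y$.
\end{enumerate}
Let $(S_{t,s}m)_{s\in[t,T]}$ be the flow started from $m$ at time $t$ with drift $\ell(s,\cdot,S_{t,s}m)$; see Lemma \ref{lem:flows}(iv). Set $Y(t,m):=y_t$, where $y$ solves the ordinary differential equation
\begin{equation}\label{eq:ode}
y_s=\psi(S_{t,T}m)+\int_s^Th(v,S_{t,v}m,y_v)\dd v,\qquad s\in[t,T].
\end{equation}

\begin{theorem}\label{th:lin}
Under {\bf(A)}, there is a Borel map $Z$, with $|Z(t,x,m)|\le C(T-t)^{-1/2}$, such that $(Y,Z)$ solves $(f,\psi)$ from every $t_0$. If $\ell=h=0$, then
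\begin{equation}\label{eq:zero}
Y(t,m)=\psi(m*\gamma_{T-t}),\qquad Z(t,\cdot,m)=G_{T-t}\big[\delta_m\psi(m*\gamma_{T-t})\big]\quad(t<T).
\end{equation}
\end{theorem}

\begin{remark}\label{rk:lin}
The cases $\ell=h=0$, $h=0$ and $\ell=\ell(t,x)$ are Propositions 2.16, 2.18 and 2.20 of \cite{D}. They are deduced there from Proposition A.1 and Corollary A.2, which assume a bounded drift and derivatives continuous in $m$.

Continuity cannot simply be dropped. Let $N$ be the set of Gaussian laws of variance $T$. A segment in $\Pc$ contains at most two points of $N$, so $\mathbf 1_N(m)(\arctan x-\la\arctan,m\ra)$ is a bounded linear derivative of $\psi=0$. Along the flow started from $\delta_0$ with drift $1$, formula \eqref{eq:zero} gives $Y=0$ and $Z>0$, which contradicts \eqref{eq:def}.
\end{remark}

\paragraph*{The case of the quadratic generator}
For a probability kernel $k(x;\mathrm dz)$, let $k\star m$ be the image of $m(\mathrm dx)k(x;\mathrm dz)$ under $(x,z)\mapsto x+z$. For $\nu\in\Pc$, define the Gibbs kernel
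\[
\kappa^\nu_t(x;\mathrm dz):=\frac{e^{\delta_m\psi(\nu)(x+z)}\,\gamma_{T-t}(\mathrm dz)}{\int e^{\delta_m\psi(\nu)(x+z')}\,\gamma_{T-t}(\mathrm dz')}.
\]

\begin{theorem}\label{th:quad}
Let $\psi$ be bounded, continuous and concave, with $\delta_m\psi$ and $\partial_x\delta_m\psi$ bounded and continuous on $\Pc\times\R$. For each $(t,m)$, the equation $\nu=\kappa_t^\nu\star m$ has a unique solution $\nu(t,m)\in\Pc$. The maps
\begin{align}
Y(t,m)&=\max_k\Big\{\psi(k\star m)-\int D\big(k(x;\cdot)\,|\,\gamma_{T-t}\big)\,m(\mathrm dx)\Big\},\label{eq:Yquad}\\
Z(t,x,m)&=\int\partial_x\delta_m\psi\big(\nu(t,m)\big)(x+z)\ \kappa_t^{\nu(t,m)}(x;\mathrm dz)\label{eq:Zquad}
\end{align}
are bounded and continuous, and $(Y,Z)$ solves $(z^2/2,\psi)$ from every $t_0$.
\end{theorem}

\begin{remark}\label{rk:quad}
These are the assumptions of \cite[Proposition 2.23]{D}. The formula stated there is \eqref{eq:Yquad} restricted to kernels that do not depend on $x$. It is correct when $m$ is a Dirac mass, but not in general.

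Take $\psi=\la\cos,\cdot\ra$ and $m=\frac12(\delta_0+\delta_\pi)$. Then $\psi(m'*m)=0$ for all $m'$, so the restricted maximum is $0$. On the other hand, $\frac12z^2-zB\ge-\frac12B^2$, so every solution satisfies
\[
Y(0,\mu_0)\ge\psi(\mu_T)-\frac12\int_0^T\la B_r^2,\mu_r\ra\dd r .
\]
Choose $\mu_0=m$ and $B_r=\partial_x\log P_{T-r}e^{\cos}$. By It\^o's formula \eqref{eq:frozen} and Jensen's inequality, the right--hand side is $\la\log P_Te^{\cos},m\ra>\la P_T\cos,m\ra=0$. Hence no choice of $Z$ makes the restricted formula a solution. The error is in Step 2 of the proof in \cite{D}, where the rate function is claimed to be infinite unless the increment is independent of the starting point.
\end{remark}

\subsection{Applications to McKean--Vlasov control and to PDEs}

Let $A$ be a compact metric space. Let $b(t,x,m,a)$, $L(t,x,m,a)$ and $\psi$ be bounded and Borel, with $b$ uniformly TV--Lipschitz in $m$. Set $H(t,x,m,z,a):=L+bz$, and suppose that $f:=\max_{a\in A}H$ is attained at a Borel map $\widehat a(t,x,m,z)$. A control is a Borel map $\alpha:[0,T]\times\R\to A$. From $(t,m)$ it generates the flow $\eta$ with drift $b(s,\cdot,\eta_s,\alpha_s)$, and we set
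\[
J(t,m,\alpha):=\psi(\eta_T)+\int_t^T\la L(s,\cdot,\eta_s,\alpha_s),\eta_s\ra\dd s,\qquad V(t,m):=\sup_\alpha J(t,m,\alpha).
\]

\begin{proposition}\label{pr:control}
(i) Let $(Y,Z)$ solve $(f,\psi)$ from $0$, and let $\mu\in\Lc^0$. Then $J(t,\mu_t,\alpha)\le Y(t,\mu_t)$, with equality if and only if $\alpha_s(x)$ maximizes $H(s,x,\eta_s,Z(s,x,\eta_s),\cdot)$ for a.e.\ $(s,x)\in[t,T]\times\R$. If such controls exist, they are exactly the optimal ones, and $V(t,\mu_t)=Y(t,\mu_t)$.

(ii) Assume that $L$ is TV--continuous in $m$. Let $\widehat\alpha(s,x,m)$ be a Borel feedback that is optimal from every $(t,m)$. Assume that $\psi$, $\ell:=b(\cdot,\widehat\alpha)$ and $h(s,m):=\la L(s,\cdot,m,\widehat\alpha(s,\cdot,m)),m\ra$ satisfy {\bf(A)}. Then $(V,Z)$ solves $(f,\psi)$ from every $t_0$, where $Z$ is given by Theorem \ref{th:lin}.
\end{proposition}

\begin{remark}\label{rk:control}
In \cite[Proposition 2.6]{D}, $L$ is only Borel, which is not enough. Take $A=[0,1]$, $b=a$, $\psi=0$, and let $L=\sqrt a$ if $m$ is symmetric about $0$ and $L=-a^2$ otherwise. If a controlled flow is symmetric at times $s<s'$, then $\E[X_{s'}-X_s]=0$ by truncation, so the control vanishes a.e.\ between them. Thus $V=0$ and $\widehat\alpha=0$ is optimal. But $f>0$ at every symmetric $m$, so \eqref{eq:def} fails for $Y=0$ along $(\gamma_t)$, whatever $Z$ is.
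\end{remark}

For the link with PDEs, let $f$ be any continuous generator that is uniformly Lipschitz in $(y,z)$, with $f(\cdot,0,0)$ bounded. Call $\phi(t,m)$ \emph{smooth} if $\phi$, $\partial_t\phi$ and $\partial_x^j\delta_m\phi$, $j=0,1,2$, are bounded and continuous. Set
\[
\Hc\phi(t,m):=\partial_t\phi+\big\la\tfrac12\partial_x^2\delta_m\phi+f(t,\cdot,m,\phi,\partial_x\delta_m\phi),\ m\big\ra .
\]

\begin{proposition}\label{pr:pde}
(i) If $\phi$ is smooth and $\Hc\phi=0$, then $(\phi,\partial_x\delta_m\phi)$ solves $(f,\phi(T,\cdot))$ from every $t_0$.

(ii) For each $t$, let $(Y^t,Z^t)$ solve $(f,\psi)$ from $t$, with $Z^t$ weakly continuous in $m$. If $u(t,m):=Y^t(t,m)$ is continuous, it is a viscosity solution of $\Hc u=0$, $u(T,\cdot)=\psi$. That is, $\Hc\phi(t,m)\ge0$ (resp.\ $\le0$) whenever $t<T$, $\phi$ is smooth, and $u-\phi$ has a maximum (resp.\ minimum) equal to $0$ at $(t,m)$.
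\end{proposition}

\section{Proofs}\label{sec:proofs}

The proofs of the three theorems are independent of one another.

\subsection{Comparison and uniqueness: proof of Theorem \ref{th:comp}}

\textbf{Step 1: a differential inequality.}
Let $K$ be a Lipschitz constant of $f^1$ in $y$ and in $z$, and set $\Delta:=Z^1-Z^2$. Fix $\mu\in\Lc^{t_1}$, $t\ge t_2$, $\eps>0$ and $\sigma\in\{-1,1\}$. By Lemma \ref{lem:flows}(iii), there is $\eta\in\Lc^{t_1}$ that equals $\mu$ up to time $t$ and afterwards has the drift
\[
B_s=\sigma(K+1)\frac{\Delta_s}{|\Delta_s|+\eps},\qquad\Delta_s:=\Delta(s,\cdot,\eta_s).
\]
Set $\Phi(s):=(Y^1-Y^2)(s,\eta_s)$. Subtracting the two equations \eqref{eq:def} gives
\[
\big|\Phi'(s)+c^\eta(s)-\la\Delta_sB_s,\eta_s\ra\big|\le K|\Phi(s)|+K\la|\Delta_s|,\eta_s\ra .
\]
Since $\sigma\Delta_sB_s\ge(K+1)(|\Delta_s|-\eps)$, we obtain, for a.e.\ $s\in[t,T]$,
\begin{equation}\label{eq:key}
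\sigma\big(\Phi'(s)+c^\eta(s)\big)\ge\la|\Delta_s|,\eta_s\ra-K|\Phi(s)|-(K+1)\eps .
\end{equation}

\noindent\textbf{Step 2: the component $Y$.}
Under (i), take $\sigma=1$. Then $\Phi^+(T)=0$ and $-(\Phi^+)'\le K\Phi^++(K+1)\eps$ a.e. Gronwall's lemma gives $(Y^1-Y^2)(t,\mu_t)=\Phi(t)\le(K+1)Te^{KT}\eps$, and we let $\eps\to0$. Under (ii), the choice $\sigma=-1$ gives the reverse inequality.

\medskip\noindent\textbf{Step 3: the component $Z$.}
Under (ii), we now know that $\Phi=0$, so \eqref{eq:key} reads $\la|\Delta_s|,\eta_s\ra\le(K+1)\eps$. Divide $[t_2,T]$ into $n$ equal intervals. On each of them, let $m^n_s$ be the flow $\eta_s$ of Step 1, with $\eps=1/n$ and $t$ the left endpoint. By Lemma \ref{lem:flows}(ii), $\|m^n_s-\mu_s\|\le Cn^{-1/2}$. Hence, for a.e.\ $s$ and all $n$,
\[
\big\la|\Delta(s,\cdot,m^n_s)|\wedge1,\mu_s\big\ra\le(K+1)/n+Cn^{-1/2}.
\]
By continuity in $m$ and dominated convergence, $\Delta(s,\cdot,\mu_s)=0$ $\mu_s$--a.e. For $s>t_1$, the measure $\mu_s$ is equivalent to Lebesgue measure by Girsanov's theorem. \qed

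\subsection{Linear generator: proof of Theorem \ref{th:lin}}

Fix $\mu\in\Lc^{t_0}$ with drift $B$, and set $j_r:=(B_r-\ell(r,\cdot,\mu_r))\mu_r$. Let $\rho^t$ be the flow that switches from $B$ to $\ell$ at time $t$:
\[
\rho^t_v:=\mu_v\quad(v\le t),\qquad\rho^t_v:=S_{t,v}\mu_t\quad(v\ge t).
\]
Fix $s\le T$, and let $F$ have a bounded linear derivative that is TV--continuous in $m$. In Steps 1 and 2 we construct $Z^{F,s}$, independent of $\mu$, such that
\begin{equation}\label{eq:flow}
F(\mu_s)-F(\rho^t_s)=\int_t^s\la Z^{F,s}(r,\cdot,\mu_r),j_r\ra\dd r,\qquad t_0\le t\le s .
\end{equation}
For $F=\psi$ and $s=T$, this is already \eqref{eq:def} when $h=0$. Step 3 adds $h$.

\medskip\noindent\textbf{Step 1: a Volterra equation.}
Given two flows $\rho,\rho'$, set $g:=\delta F[\rho_s,\rho'_s]$ and
\[
\Lambda_v\varphi(x):=\ell(v,x,\rho'_v)\varphi(x)+\int\varphi(x')\,\delta\ell(v,x',\cdot)[\rho_v,\rho'_v](x)\,\rho_v(\mathrm dx').
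\]
Then $|\Lambda_v\varphi|_\infty\le K|\varphi|_\infty$ with $K:=|\ell|_\infty+|\delta_m\ell|_\infty$. By the definition of the linear derivative,
\begin{equation}\label{eq:secant}
\big\la\varphi,\ \ell(v,\cdot,\rho'_v)\rho'_v-\ell(v,\cdot,\rho_v)\rho_v\big\ra=\la\Lambda_v\varphi,\rho'_v-\rho_v\ra .
\end{equation}
The equation
\begin{equation}\label{eq:volterra}
\zeta_r=G_{s-r}\,g+\int_r^sG_{v-r}\Lambda_v\zeta_v\dd v,\qquad r<s,
\end{equation}
is solved by its Neumann series. Indeed, by induction and the Beta integral, the term of order $n\ge0$ is bounded by
\[
|g|_\infty K^n\pi^{(n+1)/2}(s-r)^{(n-1)/2}\big/\,\Gamma\big(\tfrac{n+1}2\big).
\]
Thus $|\zeta_r|\le C|g|_\infty(s-r)^{-1/2}$. By dominated convergence in each term, $\zeta_r(x)$ is continuous under TV convergence of $\rho_v$ and $\rho'_v$ for every $v\in[r,s]$, and under bounded pointwise convergence of $g$.

Define $Z^{F,s}(r,x,m):=\zeta_r(x)$ for the choice $\rho=\rho'=S_{r,\cdot}\,m$. By the series and Lemma \ref{lem:flows}(iv), this map is TV--continuous in $m$. It is also jointly Borel in $(s,r,x,m)$ and in any parameter on which $\delta_mF$ depends in a Borel way. If $\ell=0$, only the first term of the series remains, which gives \eqref{eq:zero}.

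\medskip\noindent\textbf{Step 2: duality and summation.}
Let $t<t'\le s$, $(\rho,\rho'):=(\rho^t,\rho^{t'})$ and $\lambda:=\rho'-\rho$, so that $\lambda_t=0$. Let $I_r$ be the drift of $\rho'$ times $\rho'_r$, minus the drift of $\rho$ times $\rho_r$. By \eqref{eq:secant} and Lemma \ref{lem:flows}(i), for $r,v\in(t,s]$,
\[
\la\varphi,I_r\ra=\la\Lambda_r\varphi,\lambda_r\ra+\mathbf 1_{\{r<t'\}}\la\varphi,j_r\ra,\qquad
\la\varphi,\lambda_v\ra=\int_t^v\la G_{v-r}\varphi,I_r\ra\dd r .
\]
Integrate \eqref{eq:volterra} against $I_r\dd r$ on $[t,s]$. Use the first identity on the left--hand side, and Fubini's theorem and the second identity on the right--hand side:
\[
\int_t^s\la\Lambda_r\zeta_r,\lambda_r\ra\dd r+\int_t^{t'}\la\zeta_r,j_r\ra\dd r=\la g,\lambda_s\ra+\int_t^s\la\Lambda_v\zeta_v,\lambda_v\ra\dd v .
\]
All integrals converge absolutely. After cancellation,
\begin{equation}\label{eq:increment}
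F(\rho^{t'}_s)-F(\rho^t_s)=\la g,\lambda_s\ra=\int_t^{t'}\la\zeta_r,j_r\ra\dd r .
\end{equation}
By Lemma \ref{lem:flows}(ii) and (iv), $\sup_v\|\rho^{t'}_v-\rho^t_v\|\le C|t'-t|^{1/2}$. So when $[t,t']$ shrinks to a point $r<s$, both flows converge to $\rho^r$, and $\zeta_r\to Z^{F,s}(r,\cdot,\mu_r)$ pointwise. Sum \eqref{eq:increment} over a partition and let its mesh tend to $0$. Dominated convergence, with the bound $C(s-r)^{-1/2}$, gives \eqref{eq:flow}.

\medskip\noindent\textbf{Step 3: the term $h$.}
We differentiate \eqref{eq:ode} with respect to the switching time. For $r\le s$, set $y^r_s:=Y(s,\rho^r_s)$. By the flow property of $S$, the function $y^r$ solves \eqref{eq:ode} with $(t,m)=(r,\mu_r)$. By \eqref{eq:flow}, the maps $r\mapsto\psi(\rho^r_T)$ and $r\mapsto h(s,\rho^r_s,y)$ are primitives of
\[
p(r):=\la Z^{\psi,T}(r,\cdot,\mu_r),j_r\ra\qquad\text{and}\qquad k(r,s,y):=\la Z^{h(s,\cdot,y),s}(r,\cdot,\mu_r),j_r\ra .
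\]
Both are bounded by $C(s-r)^{-1/2}$, and $k$ is continuous in $y$. By Gronwall's lemma, $r\mapsto y^r_s$ and $r\mapsto h(s,\rho^r_s,y^r_s)$ are therefore absolutely continuous on $[t_0,s]$, with derivatives bounded by $C(s-r)^{-1/2}$. Let $q(r,s)$ be a jointly Borel version of the derivative of the second map. By \eqref{eq:ode} and Fubini's theorem, that of the first is
\[
w(r,s):=p(r)+\int_s^Tq(r,v)\dd v .
\]

Set $\partial_yh(s,m,y):=\limsup_nn\big(h(s,m,y+\frac1n)-h(s,m,y)\big)$, a bounded Borel map. We claim that the chain rule
\begin{equation}\label{eq:chain}
q(r,s)=k(r,s,y^r_s)+\partial_yh(s,\rho^r_s,y^r_s)\,w(r,s)
\end{equation}
holds for each $s$ and a.e.\ $r$, although $h$ is only Lipschitz in $y$. Let $M>|Y|_\infty$. By Lebesgue's differentiation theorem for $C([-M,M])$--valued integrals, for a.e.\ $r$ the difference quotients of $r\mapsto h(s,\rho^r_s,y)$ converge to $k(r,s,y)$ uniformly in $|y|\le M$. Hence, for a.e.\ $r$, the map $\theta\mapsto h(s,\rho^r_s,y^\theta_s)$ has derivative $q(r,s)-k(r,s,y^r_s)$ at $\theta=r$. If $w(r,s)=0$, this derivative vanishes because $h$ is Lipschitz. Otherwise, the intermediate value theorem gives $\theta_n\to r$ with $y^{\theta_n}_s=y^r_s+\frac1n$, and computing the derivative along $\theta_n$ gives \eqref{eq:chain}.

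With $y$ as in \eqref{eq:ode} and $E_s:=\exp\int_t^s\partial_yh(v,S_{t,v}m,y_v)\dd v$, define
\begin{equation}\label{eq:Zlin}
Z(t,x,m):=E_T\,Z^{\psi,T}(t,x,m)+\int_t^TE_s\,Z^{h(s,\cdot,y_s),s}(t,x,m)\dd s
\end{equation}
for $t<T$, and $Z(T,\cdot,\cdot):=0$. This map is Borel and satisfies the stated bound. For a.e.\ $r$, \eqref{eq:chain} is a linear differential equation for $w(r,\cdot)$ with terminal value $p(r)$. Solving it gives $w(r,r)=\la Z(r,\cdot,\mu_r),j_r\ra$. Finally,
\begin{align*}
Y(t,\mu_t)&=\psi(\mu_T)-\int_t^Tp(r)\dd r+\int_t^T\Big(h(s,\mu_s,y^s_s)-\int_t^sq(r,s)\dd r\Big)\dd s\\
&=\psi(\mu_T)+\int_t^T\big(h(r,\mu_r,Y(r,\mu_r))-w(r,r)\big)\dd r,
\end{align*}
which is \eqref{eq:def}. \qed

\subsection{Quadratic generator: proof of Theorem \ref{th:quad}}

\textbf{Step 1: the tangents.}
Set $g_\nu:=\psi(\nu)+\delta_m\psi(\nu)-\la\delta_m\psi(\nu),\nu\ra$. By concavity,
\begin{equation}\label{eq:tangent}
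\psi(\rho)\le\la g_\nu,\rho\ra\quad\text{for all }\rho\in\Pc,\qquad\text{with equality at }\rho=\nu .
\end{equation}
Let $u^\nu_t:=\log P_{T-t}e^{g_\nu}$. Then $\kappa^\nu_t(x;\mathrm dz)=e^{g_\nu(x+z)-u^\nu_t(x)}\gamma_{T-t}(\mathrm dz)$ and $\partial_xu^\nu_t(x)=\int g_\nu'(x+z)\,\kappa^\nu_t(x;\mathrm dz)$. Both $u$ and $\partial_xu$ are bounded and continuous in $(\nu,t,x)$, and $\partial_tu+\frac12\partial_x^2u+\frac12(\partial_xu)^2=0$ for $t<T$. For a flow $\mu$ with drift $B$, It\^o's formula gives
\begin{equation}\label{eq:frozen}
\la u^\nu_{t'},\mu_{t'}\ra-\la u^\nu_t,\mu_t\ra=\int_t^{t'}R(r,\nu)\dd r,\qquad R(r,\nu):=\big\la B_r\,\partial_xu^\nu_r-\tfrac12(\partial_xu^\nu_r)^2,\mu_r\big\ra .
\end{equation}

\noindent\textbf{Step 2: the best tangent.}
The map $(t,m,\nu)\mapsto\kappa^\nu_t\star m$ is continuous, since
\[
\la\varphi,\kappa^\nu_t\star m\ra=\la e^{-u_t^\nu}P_{T-t}(\varphi e^{g_\nu}),m\ra .
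\]
For fixed $(t,m)$, it takes values in the convex compact set $\{\rho\in\Pc:\rho\le C\,m*\gamma_{T-t}\}$. The Schauder--Tychonoff theorem gives a fixed point $\nu=\kappa^\nu_t\star m$. For any $\nu'\in\Pc$, Jensen's inequality and \eqref{eq:tangent} yield
\begin{equation}\label{eq:jensen}
\la u^{\nu'}_t-u^\nu_t,m\ra=\int\log\Big(\int e^{(g_{\nu'}-g_\nu)(x+z)}\kappa^\nu_t(x;\mathrm dz)\Big)m(\mathrm dx)\ge\la g_{\nu'}-g_\nu,\nu\ra\ge0 .
\end{equation}
If $\nu'$ is also a fixed point, then by symmetry equality holds throughout. For $t<T$, this forces $g_{\nu'}-g_\nu$ to be constant, so the kernels coincide and $\nu'=\nu$. For $t=T$, the only fixed point is $m$.

If $(t_n,m_n)\to(t,m)$, the measures $\nu(t_n,m_n)\le C\,m_n*\gamma_{T-t_n}$ are tight, and each limit point is a fixed point for $(t,m)$. So $\nu(t,m)$ is continuous. Hence
\[
Y(t,m):=\la u_t^{\nu(t,m)},m\ra=\min_{\nu'\in\Pc}\la u^{\nu'}_t,m\ra,\qquad Z(t,x,m):=\partial_xu_t^{\nu(t,m)}(x)
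\]
are bounded and continuous, $Y(T,\cdot)=\psi$, and \eqref{eq:Zquad} holds.

\medskip\noindent\textbf{Step 3: the equation.}
Set $\nu_t:=\nu(t,\mu_t)$. Since $Y$ is a minimum, \eqref{eq:frozen} gives, for $t<t'$,
\[
\int_t^{t'}R(r,\nu_{t'})\dd r\ \le\ Y(t',\mu_{t'})-Y(t,\mu_t)\ \le\ \int_t^{t'}R(r,\nu_t)\dd r .
\]
The map $R$ is bounded and continuous in $\nu$, and $t\mapsto\nu_t$ is continuous. Summing over a partition of $[t,T]$ and letting its mesh tend to $0$, we get $\psi(\mu_T)-Y(t,\mu_t)=\int_t^TR(r,\nu_r)\dd r$. This is \eqref{eq:def} with $f=z^2/2$.

\medskip\noindent\textbf{Step 4: the entropy formula.}
Let $\nu=\nu(t,m)$. For any kernel $k$, \eqref{eq:tangent} and the density of $\kappa^\nu_t$ give
\[
\psi(k\star m)-\int D(k|\gamma_{T-t})\dd m\le\la g_\nu,k\star m\ra-\int D(k|\gamma_{T-t})\dd m=\la u^\nu_t,m\ra-\int D(k|\kappa^\nu_t)\dd m\le Y(t,m).
\]
Both inequalities are equalities for $k=\kappa^\nu_t$, which proves \eqref{eq:Yquad}. \qed

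\subsection{Applications}

\begin{proof}[Proof of Proposition \ref{pr:control}]
(i) This is the verification argument of \cite{D}. Equation \eqref{eq:def}, along $\mu$ continued by $\eta$ after time $t$, reads
\[
Y(t,\mu_t)-J(t,\mu_t,\alpha)=\int_t^T\big\la f(s,\cdot,\eta_s,Z)-H(s,\cdot,\eta_s,Z,\alpha_s),\eta_s\big\ra\dd s,\qquad Z=Z(s,\cdot,\eta_s).
\]
The integrand is nonnegative, and vanishes exactly where $\alpha$ is a maximizer.

(ii) Theorem \ref{th:lin} gives a solution $(Y,Z)$ for the generator $h+\ell z$, and $Y=V$ by the optimality of $\widehat\alpha$. Since $E_s=1$ in \eqref{eq:Zlin}, $Z$ is TV--continuous in $m$. For any control $\alpha$, so is
\[
Q^\alpha(s,m):=\big\la H(s,\cdot,m,Z(s,\cdot,m),\alpha_s)-(\ell Z)(s,\cdot,m),m\big\ra-h(s,m).
\]
Let $\eta$ be any flow controlled by $\alpha$. Using $\alpha$ on $[r,r']$ and $\widehat\alpha$ afterwards yields at most $V(r,\eta_r)$. With \eqref{eq:def}, this gives
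\[
\int_r^{r'}Q^\alpha(s,\eta_s)\dd s=\int_r^{r'}\la L(s,\cdot,\eta_s,\alpha_s),\eta_s\ra\dd s+V(r',\eta_{r'})-V(r,\eta_r)\le0 .
\]
Hence $Q^\alpha(s,\eta_s)\le0$ for a.e.\ $s$.

Given any flow $\mu$, choose $\alpha_s(x):=\widehat a(s,x,\mu_s,Z(s,x,\mu_s))$. Restart $\eta$ from $\mu$ at the points of finer and finer grids, as in Step 3 of the proof of Theorem \ref{th:comp}. By continuity, $Q^\alpha(s,\mu_s)\le0$ for a.e.\ $s$. But $Q^\alpha(s,\mu_s)=\la f-h-\ell Z,\mu_s\ra\ge0$ by the definition of $f$. So the generators $f$ and $h+\ell z$ give the same equation \eqref{eq:def}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:pde}]
By Lemma \ref{lem:flows}(v), a smooth $\phi$ gives a solution $(Y^2,Z^2):=(\phi,\partial_x\delta_m\phi)$ for the generator $f^2:=-\partial_t\phi-\frac12\partial_x^2\delta_m\phi$. With $f^1:=f$, we have $c^\mu(s)=\Hc\phi(s,\mu_s)$. This proves (i).

For (ii), the terminal condition is \eqref{eq:def} at time $T$. Compare $(Y^t,Z^t)$ with $(\phi,\partial_x\delta_m\phi)$ through \eqref{eq:key}, with $\eta_t=m$, taking $\sigma=1$ at a maximum and $\sigma=-1$ at a minimum. By Theorem \ref{th:comp}(ii), $Y^t(s,\eta_s)=u(s,\eta_s)$, so $\sigma\Phi(s)\le0=\Phi(t)$. Average \eqref{eq:key} over $[t,t+\tau]$ and let $\tau\to0$. Since $\Hc\phi$ is continuous, we get $\sigma\Hc\phi(t,m)\ge-(K+1)\eps$. Let $\eps\to0$.
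\end{proof}

\appendix
\section{Standard facts on flows}

By Girsanov's theorem, a bounded Borel drift and an initial law determine a unique law on path space. The facts below are known; see Lacker \cite{L} for the argument in (ii) and (iv), and Bauer, Meyer--Brandis and Proske \cite{BMP} for results of type (iii). We include the proofs for completeness.

\begin{lemma}\label{lem:flows}
Let $\mu,\mu'\in\Lc^t$ have drifts $B,B'$, let $s\in[t,T]$, and let $b(s,x,m)$ be bounded and Borel.
\begin{enumerate}
\item[(i)] For bounded Borel $\varphi$, $\ \la\varphi,\mu_s\ra=\la P_{s-t}\varphi,\mu_t\ra+\int_t^s\la G_{s-r}\varphi,B_r\mu_r\ra\dd r$.
\item[(ii)] $\|\mu_s-\mu'_s\|\le\|\mu_t-\mu'_t\|+\big(\int_t^s\la|B_r-B'_r|^2,\mu_r\ra\dd r\big)^{1/2}$. The same bound holds for the laws of the paths on $[t,s]$.
\item[(iii)] If $b$ is weakly continuous in $m$, then for every $m\in\Pc$ there is $\eta\in\Lc^t$ with $\eta_t=m$ and drift $b(s,\cdot,\eta_s)$.
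\item[(iv)] If $b$ is uniformly TV--Lipschitz in $m$, then such a flow exists and is unique. Moreover, $\eta_s$ is Borel in $(t,s,m)$ and uniformly TV--Lipschitz in $m$.
\item[(v)] For smooth $\phi$, $\ \phi(s,\mu_s)-\phi(t,\mu_t)=\int_t^s\big\la(\partial_t\phi+B_r\partial_x\delta_m\phi+\frac12\partial_x^2\delta_m\phi)(r,\mu_r),\mu_r\big\ra\dd r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $\varphi\in C_b^2$, apply It\^o's formula to $P_{s-r}\varphi(X_r)$. The general case follows from the monotone class theorem.

(ii) Changing only the initial law moves the law of the path by at most $\|\mu_t-\mu_t'\|$. For the common initial law $\mu_t$, Girsanov's theorem shows that the relative entropy of the two path laws is $\frac12\int_t^s\la|B_r-B'_r|^2,\mu_r\ra\dd r$. Conclude with Pinsker's inequality $\|Q-Q'\|^2\le2D(Q|Q')$.

(iii) Consider the laws $Q$ on $C([t,T])$ with initial marginal $m$ and $\E^Q|X_s-X_r|^4\le C|s-r|^2$ for all $r,s$. They form a convex set, which is weakly compact by Kolmogorov's criterion. For $C$ large, this set is preserved by the map sending $Q$ to the law of the diffusion with drift $b(s,\cdot,Q_s)$. This map is continuous by (ii) and dominated convergence. By the Schauder--Tychonoff theorem, it has a fixed point.

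(iv) Set $\eta^0_s=m*\gamma_{s-t}$, and let $\eta^{n+1}$ start from $m$ with drift $b(s,\cdot,\eta^n_s)$. Each iterate is Borel in $(t,s,m)$ by Girsanov's formula. By (ii),
\[
\|\eta^{n+2}_s-\eta^{n+1}_s\|^2\le C\int_t^s\|\eta^{n+1}_r-\eta^n_r\|^2\dd r,
\]
so the iterates converge uniformly, and their limit is a solution by (ii) again. Uniqueness and the Lipschitz bound follow from (ii) and Gronwall's lemma.

(v) For $r<r'$, the increment $\phi(r',\mu_{r'})-\phi(r,\mu_r)$ equals
\[
\int_r^{r'}\partial_t\phi(v,\mu_{r'})\dd v+\big\la\delta\phi(r,\cdot)[\mu_r,\mu_{r'}],\mu_{r'}-\mu_r\big\ra .
\]
Apply the usual It\^o formula to the last term, sum over a partition, and let its mesh tend to $0$.
\end{proof}

\end{document}
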